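\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Ll}{\mathbf{L}}
\newcommand{\Hh}{\mathbf{H}}
\newcommand{\Qq}{\mathbf{Q}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Rs}{\mathbf{R}}
\newcommand{\Aa}{\mathbf{A}}
\newcommand{\Gg}{\mathbf{G}}
\newcommand{\Zz}{\mathbf{Z}}
\newcommand{\Ee}{\mathrm{E}}
\newcommand{\Ff}{\mathrm{F}}
\newcommand{\Yy}{\mathrm{Y}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\Ew}{\mathcal{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Sharp error estimates for block Lanczos kernels]{Sharp error estimates for the block Lanczos approximation of kernels on graphs}
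\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A kernel machine on a graph needs the columns of a matrix function $\phi(\Ll)$ of the graph Laplacian at $N$ sampling nodes. Erb bounded the error of their block Lanczos approximation by the error of best polynomial approximation of $\phi$ on an interval $[0,\Lambda]$ containing the spectrum. We show that the classical block Lanczos method satisfies a stronger estimate. Below the Dirichlet eigenvalue of the sampling set, $\phi$ has to be approximated on only one exponentially short interval at a time, although up to $N$ eigenvalues may lie in this range. The estimate holds for all continuous functions, and it is sharp up to absolute constants for each function, degree and block size. For diffusion kernels and variational splines, the guaranteed number of iterations now depends logarithmically on the kernel parameter instead of through a square root. We prove that the global and sequential Lanczos methods and the Chebyshev methods do not share this property, and we derive a non-asymptotic estimate for the kernel predictors.
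\end{abstract}

\maketitle

\section{Introduction}

Kernel methods for regression and classification on a graph usually work with a kernel of the form $\phi(\Ll)$, where $\Ll$ is a graph Laplacian with spectrum in $[0,\Lambda]$. Standard choices are the diffusion kernel $e^{-t\Ll}$ and the variational spline kernel $(\epsilon\Id+\Ll)^{-s}$. If labels are known on a set $W$ of $N$ nodes, only the corresponding block $\phi(\Ll)\Ee_W$ of $N$ columns enters the predictor. On large graphs this block is computed iteratively.

Erb \cite{Erb2023} compared five Krylov methods for this task: the classical, global and sequential block Lanczos methods and two Chebyshev methods. His main estimate \cite[Theorem 4.2]{Erb2023} bounds the Frobenius error of each of the three Lanczos approximants of degree $m$ by
\begin{equation}\label{eq:erb}
2\sqrt N\,E_m(\phi),\qquad E_m(\phi)=\min_{\deg p\le m}\ \max_{\lambda\in[0,\Lambda]}|\phi(\lambda)-p(\lambda)|.
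\end{equation}
This is the block form of a well-known bound for a single vector \cite{Saad1992}. It does not depend on the position of the sampling nodes. It also does not distinguish between the three methods, although the classical one converges much faster in the experiments of \cite{Erb2023}.

Finer estimates are known in several directions. For a single vector, the Lanczos error has been compared with that of the best Krylov approximation for rational functions \cite{Amsel2024} and for Stieltjes functions \cite{Schweitzer2025}. In the latter case, Chen and Persson \cite{ChenPersson2026} found the optimal constant. For blocks, there are bounds for Stieltjes functions \cite{Frommer2017} and a posteriori bounds for more general functions \cite{MasseiRobol2025,XuChen2022}. Closest to our aim are the results which show that a block deflates part of the spectrum. O'Leary \cite{OLeary1980} proved this for the block conjugate gradient method, that is, for $\phi(\lambda)=1/\lambda$. Chen, Huber, Lin and Zaid \cite{CHLZ2025} proved that a Gaussian block deflates the largest eigenvalues in shifted linear systems, and applied this to the matrix square root. These arguments rest on the optimality of conjugate gradients. They extend to Stieltjes functions at the price of condition number factors \cite[Section 9.2]{Chen2024}. For a general continuous function, we know of no earlier a priori bound that improves on \eqref{eq:erb} by using the interaction between the columns.

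We give such a bound in Section \ref{sec:error}. Suppose that the Dirichlet eigenvalue of $W$ is at least $a$, where $0<a\le\Lambda/2$. We prove that the error of the classical block Lanczos method is at most
\[
150\sqrt N\,D_m(\phi,a).
\]
Here $D_m(\phi,a)$ is the largest error of best approximation on a set consisting of $[a,\Lambda]$ and one short subinterval of $[0,a]$. This quantity never exceeds $E_m(\phi)$, and it can be exponentially smaller. For the diffusion kernel and a fixed tolerance per column, \eqref{eq:erb} requires a degree of order at least $\sqrt{t\Lambda}$, while the new bound requires only $\mathcal O(\sqrt{\Lambda/a}\,\log(2+ta))$. The proof uses an identity for block Krylov spaces, derived in Section \ref{sec:lanczos}, and needs no integral representation of $\phi$.

In Section \ref{sec:sharp} we construct, for every $\phi$, $m$, $N$ and $a$, a graph on which the error is at least $\sqrt N D_m(\phi,a)/110$. The worst-case error for a given lower bound on the Dirichlet eigenvalue is thereby determined up to absolute constants. Section \ref{sec:rls} treats the kernel predictors. Section \ref{sec:costs} shows that the other four methods of \cite{Erb2023} can need more matrix-vector products by an unbounded factor. We begin by fixing the setting.

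\section{Kernels and sampling sets on graphs}\label{sec:setting}

\subsection{Graph Laplacians and the Dirichlet eigenvalue}
As in \cite{Erb2023}, a Laplacian of a simple graph with node set $V$, $|V|=n$, is a symmetric matrix $\Ll\in\Rr^{n\times n}$ whose off-diagonal entries are negative on edges and zero otherwise. Its diagonal is not prescribed. We always assume that its spectrum lies in $[0,\Lambda]$. For a set $W\subseteq V$ of $N\ge1$ nodes, the columns of $\Ee_W\in\Rr^{n\times N}$ are the unit vectors $e_{\mathrm w}$, $\mathrm w\in W$. The \emph{Dirichlet eigenvalue} of $W$ is
\[
\lambda_W=\min\{x^*\Ll x:\ \|x\|_2=1,\ \Ee_W^*x=0\},
\]
with $\lambda_V=\infty$. It is the best constant in a Poincar\'e inequality for signals vanishing on $W$ (cf.\ \cite{Pesenson2008}), and it cannot decrease when nodes are added to $W$.

We will work with a number $a\le\min\{\lambda_W,\Lambda/2\}$. If $W\ne V$, then $\lambda_W$ is bounded by a diagonal entry of $\Ll$. Hence $\lambda_W\le\Lambda/2$ holds automatically for the normalized Laplacian with $\Lambda=2$, and for the standard Laplacian with $\Lambda$ equal to twice the maximal degree.

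\subsection{Kernel predictors}
For a positive function $\phi$, labels $\mathrm y\in\Rr^N$ and $\gamma\ge0$, the regularized least squares (RLS) predictor is
\begin{equation}\label{eq:rls}
y=\Yy\,(\Ee_W^*\Yy+\gamma N\Id)^{-1}\mathrm y,\qquad \Yy=\phi(\Ll)\Ee_W .
\end{equation}
Positivity matters only for the predictor. Unless stated otherwise, $\phi$ is any real continuous function on $[0,\Lambda]$.

\section{The classical block Lanczos method}\label{sec:lanczos}

\subsection{The approximant}
Let $\Pi_m$ be the space of real polynomials of degree at most $m$, and let $\|\cdot\|_S$ be the maximum norm on a compact set $S$. Let $\Kr_j\subseteq\Rr^n$ be the span of the columns of $\Ee_W,\Ll\Ee_W,\dots,\Ll^{j-1}\Ee_W$. If the columns of $\Qq$ form an orthonormal basis of $\Kr_{m+1}$, the classical block Lanczos approximant of degree $m$ is
\[
\Yy_m=\Qq\,\phi(\Hh)\Ff,\qquad \Hh=\Qq^*\Ll\Qq,\quad \Ff=\Qq^*\Ee_W .
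\]
It is denoted by $p^{(\mathrm{cbl})}_{\phi,m}(\Ll)\Ee_W$ in \cite{Erb2023}. The definition does not depend on the basis and includes the case of rank-deficient blocks. We assume exact arithmetic and write
\[
\err_m(\phi)=\|\phi(\Ll)\Ee_W-\Yy_m\|_F=\|(\phi(\Ll)\Qq-\Qq\phi(\Hh))\Ff\|_F .
\]
Since $\Ll^j\Ee_W=\Qq\Hh^j\Ff$ for $j\le m$, we have $\err_m(\phi-p)=\err_m(\phi)$ for all $p\in\Pi_m$.

\subsection{Comparison with a deflated matrix}
For an integer $k\ge0$ and $0<a<\Lambda$, consider the condition
\begin{equation}\label{eq:cond}
x^*\Ll x\ge a\|x\|_2^2\qquad\text{for all }x\perp\Kr_{k+1}.
\end{equation}
For $k=0$ it says that $\lambda_W\ge a$. The next lemma shows that, under this condition, certain expressions do not see the spectrum below $a$. The underlying principle, that a block Krylov space absorbs suitable low-rank modifications, also appears in \cite{BKS2018} and \cite[Theorem 3.2]{CHLZ2025}.

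\begin{lemma}\label{lem:bezout}
Assume \eqref{eq:cond} and let $m\ge1$. Let the columns of $\Qq$ be an orthonormal basis of $\Kr_{k+m+1}$, and let $\Hh=\Qq^*\Ll\Qq$. Then, for all $p,q\in\Pi_m$,
\[
\|p(\Ll)\Qq\,q(\Hh)-q(\Ll)\Qq\,p(\Hh)\|_2\le2\,\|p\|_{[a,\Lambda]}\|q\|_{[a,\Lambda]} .
\]
\end{lemma}

\begin{proof}
Let $\Pp$ be the orthogonal projector onto $\Kr_{k+1}^\perp$, and set
\[
\hat\Ll=\Pp\Ll\Pp+a(\Id-\Pp),\qquad\hat\Hh=\Qq^*\hat\Ll\Qq .
\]
By \eqref{eq:cond}, both matrices have their spectrum in $[a,\Lambda]$. The symmetric matrix $\Ll-\hat\Ll=(\Id-\Pp)(\Ll-a\Id)+\Pp\Ll(\Id-\Pp)$ has its range in $\Kr_{k+2}$, and therefore vanishes on $\Kr_{k+2}^\perp$. In particular,
\[
\Rs:=\Ll\Qq-\Qq\Hh=(\Id-\Qq\Qq^*)\Ll\Qq=(\Id-\Qq\Qq^*)\hat\Ll\Qq=\hat\Ll\Qq-\Qq\hat\Hh .
\]
Let $0\le i\le m-2$. The columns of $\Ll^i\Rs$ are orthogonal to $\Kr_{k+m+1-i}\supseteq\Kr_{k+2}$, so $(\Ll-\hat\Ll)\Ll^i\Rs=0$. For $x\in\Kr_{k+2}$ we have $\Rs\Hh^i\Qq^*x=(\Id-\Qq\Qq^*)\Ll^{i+1}x=0$, so $\Rs\Hh^i(\Hh-\hat\Hh)=0$. By induction, $\Ll^i\Rs=\hat\Ll^i\Rs$ and $\Rs\Hh^i=\Rs\hat\Hh^i$ for all $i\le m-1$. Hence
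\[
\Ll^i\Rs\Hh^l=\hat\Ll^i\Rs\hat\Hh^l,\qquad0\le i,l\le m-1 .
\]
Now write $p(\lambda)q(\theta)-q(\lambda)p(\theta)=(\lambda-\theta)\sum_{i,l=0}^{m-1}b_{il}\lambda^i\theta^l$. Then
\[
p(\Ll)\Qq q(\Hh)-q(\Ll)\Qq p(\Hh)=\sum_{i,l}b_{il}\Ll^i\Rs\Hh^l=p(\hat\Ll)\Qq q(\hat\Hh)-q(\hat\Ll)\Qq p(\hat\Hh).
\]
Each of the two terms on the right has norm at most $\|p\|_{[a,\Lambda]}\|q\|_{[a,\Lambda]}$.
\end{proof}

\section{Deflated error estimates}\label{sec:error}

\subsection{The deflated approximation error}
From now on, $m\ge1$, $0<a\le\Lambda/2$ and $I=[a,\Lambda]$. With the Chebyshev polynomials $T_j$ of the first kind, we set
\[
\tau_j(\lambda)=T_j\Big(\frac{\Lambda+a-2\lambda}{\Lambda-a}\Big),\qquad
h_m(\xi)=\frac{a-\xi}{\tau_m(\xi)^2},\qquad J_\xi=[\xi,\xi+h_m(\xi)],
\]
where $\xi\in[0,a]$. As $\tau_m(\xi)\ge1$, we have $J_\xi\subseteq[0,a]$. The \emph{deflated approximation error} of $\phi$ is
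\begin{equation}\label{eq:D}
D_m(\phi,a)=\sup_{\xi\in[0,a]}\ \min_{p\in\Pi_m}\|\phi-p\|_{J_\xi\cup I}.
\end{equation}
Clearly $D_m(\phi,a)\le E_m(\phi)$. The polynomial in \eqref{eq:D} may depend on $\xi$, and for fixed $\xi<a$ the length of $J_\xi$ decays exponentially in $m$.

For $\lambda\le a$ we have $\tau_j(\lambda)=\cosh(j\eta)$, where $\eta=\eta(\lambda)\ge0$ satisfies
\begin{equation}\label{eq:eta}
a-\lambda=(\Lambda-a)\sinh^2\frac\eta2,\qquad\tanh^2\frac\eta2=\frac{a-\lambda}{\Lambda-\lambda}.
\end{equation}
For $\lambda<a$ this gives
\begin{equation}\label{eq:deta}
-\frac{\mathrm d\lambda}{\mathrm d\eta}=\frac{\Lambda-a}2\sinh\eta=(a-\lambda)\coth\frac\eta2 .
\end{equation}
On $[0,a)$, the assumption $a\le\Lambda/2$ yields $\cosh\eta\le3$, and thus
\begin{equation}\label{eq:range}
e^\eta<6,\qquad\eta<2,\qquad\cosh\frac\eta2\le\sqrt2,\qquad\eta\coth\frac\eta2<\frac52 .
\end{equation}
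Lemma \ref{lem:bezout} will be applied through the polynomials
\[
B_j(\xi,\lambda)=\tau_m(\xi)\tau_j(\lambda)-\tau_j(\xi)\tau_m(\lambda),\qquad0\le j<m .
\]
Note that $B_0(\xi,\lambda)=\tau_m(\xi)-\tau_m(\lambda)$. We need two scalar lemmas.

\begin{lemma}\label{lem:cheb}
Let $\xi\in[0,a]$.
\begin{enumerate}
\item[(i)] For $q\in\Pi_m$ and $\lambda\in[\xi,a]$, we have $|q(\xi)|\le\|q\|_I\tau_m(\xi)$ and $|q(\xi)-q(\lambda)|\le\|q\|_IB_0(\xi,\lambda)$.
\item[(ii)] The function $h_m$ is nondecreasing on $\{\lambda\in[0,a]:\tau_m(\lambda)\ge2\}$.
\item[(iii)] If $\tau_m(\xi)\ge4$, there is an index $j=j(\xi)\in\{0,\dots,m-1\}$ such that
\[
2(\lambda-\xi)\le39\,h_m(\xi)B_j(\xi,\lambda)
\]
for all $\lambda\in[\xi,a]$ with $\tau_m(\lambda)\ge\tau_m(\xi)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A polynomial $q\in\Pi_m$ bounded by $1$ on $[-1,1]$ satisfies $|q(x)|\le T_m(x)$ and $|q'(x)|\le T_m'(x)$ for $x\ge1$ \cite[Section 2.7]{Rivlin1990}. We transfer both inequalities to $I$ and integrate the second one.

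(ii) We have $\partial_\eta\log h_m=\coth(\eta/2)-2m\tanh(m\eta)$. This is nonpositive if $\tau_m\ge2$, because
\[
2m\tanh(\eta/2)\tanh(m\eta)\ge2\tanh(m\eta/2)\tanh(m\eta)=2(1-1/\tau_m)\ge1 .
\]
The claim follows since $\eta$ decreases with $\lambda$.

(iii) Let $\eta_0=\eta(\xi)$ and $i=\lceil1/\eta_0\rceil$. From $\cosh(m\eta_0)\ge4$ we get $i\le m$ and $\tanh(m\eta_0)\ge\sqrt{15}/4$. From $\eta_0<2$ we get $1\le i\eta_0\le2$. Set $j=m-i$ and $\psi=\tau_j/\tau_m$. On $[\xi,a)$ we have $\psi\ge e^{-i\eta}$ and
\[
-\partial_\eta\log\psi=m\tanh(m\eta)-j\tanh(j\eta)\ge i\tanh(m\eta).
\]
The function $\tanh(m\eta)/\sinh\eta$ is decreasing, being the product of $\tanh(m\eta)/\eta$ and $\eta/\sinh\eta$. By \eqref{eq:deta} and \eqref{eq:range}, it follows that on $[\xi,a)$
\[
\psi'(\lambda)\ge\frac{2ie^{-i\eta}\tanh(m\eta)}{(\Lambda-a)\sinh\eta}
\ge\frac{i\eta_0e^{-i\eta_0}\tanh(m\eta_0)}{(a-\xi)\,\eta_0\coth(\eta_0/2)}
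\ge\frac{2e^{-2}\sqrt{15}/4}{\frac52(a-\xi)}\ge\frac4{39(a-\xi)} .
\]
It remains to insert this in $B_j(\xi,\lambda)=\tau_m(\xi)\tau_m(\lambda)(\psi(\lambda)-\psi(\xi))$.
\end{proof}

\begin{lemma}\label{lem:residual}
Let $p\in\Pi_m$ be the best approximation of $\phi$ on $I$, and put $r=\phi-p$ and $D=D_m(\phi,a)$. Then
\begin{equation}\label{eq:size}
|r(\lambda)|\le D\,(1+2|\tau_m(\lambda)|),\qquad\lambda\in[0,\Lambda].
\end{equation}
If $\xi\in[0,a]$ and $\tau_m(\xi)\ge4$, then
\begin{equation}\label{eq:increment}
|r(\xi)-r(\lambda)|\le D\,\big(2+6|B_0(\xi,\lambda)|+39|B_{j(\xi)}(\xi,\lambda)|\big),\qquad\lambda\in[\xi,\Lambda].
\end{equation}
\end{lemma}

\begin{proof}
We have $\|r\|_I\le D$. For $\zeta\in[0,a]$, choose $p_\zeta\in\Pi_m$ with $\|\phi-p_\zeta\|_{J_\zeta\cup I}\le D$. Then $r=(\phi-p_\zeta)+(p_\zeta-p)$ and $\|p_\zeta-p\|_I\le2D$. Lemma \ref{lem:cheb}(i) gives \eqref{eq:size}, and also
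\begin{equation}\label{eq:step}
|r(\zeta)-r(\zeta')|\le2D+2D\,(\tau_m(\zeta)-\tau_m(\zeta')),\qquad\zeta'\in J_\zeta .
\end{equation}

To prove \eqref{eq:increment}, suppose first that $|\tau_m(\lambda)|\le\tau_m(\xi)/2$. Then $\tau_m(\xi)\le2B_0(\xi,\lambda)$, and \eqref{eq:size} yields
\[
|r(\xi)-r(\lambda)|\le D(2+3\tau_m(\xi))\le D(2+6B_0(\xi,\lambda)).
\]
Otherwise $\lambda<a$ and $\tau_m>2$ on $[\xi,\lambda]$. Divide this interval into at most $1+(\lambda-\xi)/h_m(\xi)$ pieces of length at most $h_m(\xi)$. By Lemma \ref{lem:cheb}(ii), the bound \eqref{eq:step} applies to each piece. Summation gives
\[
|r(\xi)-r(\lambda)|\le D\Big(2+\frac{2(\lambda-\xi)}{h_m(\xi)}+2B_0(\xi,\lambda)\Big),
\]
and Lemma \ref{lem:cheb}(iii) completes the proof.
\end{proof}

\subsection{The main estimate}

\begin{theorem}\label{thm:main}
Let $\phi$ be continuous on $[0,\Lambda]$, $m\ge1$ and $0<a\le\Lambda/2$. If $\lambda_W\ge a$, the classical block Lanczos method satisfies
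\[
\|\phi(\Ll)\Ee_W-\Yy_m\|_F\le150\sqrt N\,D_m(\phi,a).
\]
More generally, $\err_{k+m}(\phi)\le150\sqrt N\,D_m(\phi,a)$ whenever \eqref{eq:cond} holds and $\Ll$ has at most $N$ eigenvalues below $a$, counted with multiplicity.
\end{theorem}

\begin{proof}
If $\lambda_W\ge a$, the Courant--Fischer theorem shows that $\Ll$ has at most $N$ eigenvalues below $a$. The first statement is thus the case $k=0$ of the second.

Take $\Qq,\Hh$ as in Lemma \ref{lem:bezout}, $\Ff=\Qq^*\Ee_W$, and $r,D$ as in Lemma \ref{lem:residual}. Let $\Ll=\mathbf U\operatorname{diag}(\lambda_i)\mathbf U^*$ and $\Hh=\mathbf V\operatorname{diag}(\theta_l)\mathbf V^*$ be spectral decompositions. The matrix $\Gg=\mathbf U^*\Qq\mathbf V$ has spectral norm $1$, and
\[
\err_{k+m}(\phi)=\err_{k+m}(r)=\|\Zz\mathbf V^*\Ff\|_F,\qquad\Zz_{il}=(r(\lambda_i)-r(\theta_l))\,\Gg_{il}.
\]
By Lemma \ref{lem:bezout} with $p=\tau_m$ and $q=\tau_j$, each of the matrices
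\begin{equation}\label{eq:Bmatrix}
\big(B_j(\lambda_i,\theta_l)\,\Gg_{il}\big)_{i,l},\qquad0\le j<m,
\end{equation}
has spectral norm at most $2$. All its rows and columns therefore have Euclidean norm at most $2$.

The set $X=\{\xi\in[0,a]:\tau_m(\xi)\ge4\}$ is empty or an interval $[0,a']$ with $a'<a$. It contains at most $N$ of the $\lambda_i$ and, by Cauchy interlacing, at most $N$ of the $\theta_l$. Split $\Zz=\Zz_0+\Zz_1+\Zz_2$, where the three matrices retain the entries with
\[
\lambda_i,\theta_l\notin X,\qquad\quad\lambda_i\in X,\ \lambda_i\le\theta_l,\qquad\quad\theta_l\in X,\ \theta_l<\lambda_i,
\]
respectively, and are zero elsewhere.

By \eqref{eq:size}, we have $|r|\le9D$ on $[0,\Lambda]\setminus X$. The retained block of $\Zz_0$ is thus the difference of two products of a submatrix of $\Gg$ with a diagonal matrix of norm at most $9D$. Hence $\|\Zz_0\|_2\le18D$.

The matrix $\Zz_1$ has at most $N$ nonzero rows. In row $i$ we apply \eqref{eq:increment} with $\xi=\lambda_i$. The index $j(\lambda_i)$ is the same along the whole row. So the bounds for $\Gg$ and for \eqref{eq:Bmatrix} show that this row has norm at most
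\[
D\,(2+6\cdot2+39\cdot2)=92D .
\]
Since $B_j$ is antisymmetric, the same argument with $\xi=\theta_l$ applies to each of the at most $N$ nonzero columns of $\Zz_2$. The two matrices have disjoint supports, so $\|\Zz_1+\Zz_2\|_F\le92\sqrt{2N}D$. With $\|\Ff\|_F=\sqrt N$ and $\|\Ff\|_2=1$, we conclude that
\[
\err_{k+m}(\phi)\le\sqrt N\|\Zz_0\|_2+\|\Zz_1+\Zz_2\|_F\le(18+92\sqrt2)\sqrt ND\le150\sqrt ND.\qedhere
\]
\end{proof}

The proof applies to any symmetric matrix with spectrum in $[0,\Lambda]$ and any starting block with orthonormal columns. The algorithm does not need to know $a$. We have not optimized the constant, so \eqref{eq:erb} remains the better bound when $D_m(\phi,a)$ is close to $E_m(\phi)$.

The second part of the theorem lets us go beyond $\lambda_W$ after some initial steps. Let $\mathcal B_b$ be the span of the eigenvectors of $\Ll$ with eigenvalues below $b$. We use the norming condition from sampling theory on graphs (see \cite{Erb2022,Pesenson2008}) and the Chebyshev filter argument from the analysis of block eigensolvers \cite{Saad1980}.

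\begin{corollary}\label{cor:norming}
Let $0<b<\Lambda$ and $0<\sigma\le1$, and suppose that $\|\Ee_W^*x\|_2\ge\sigma\|x\|_2$ for all $x\in\mathcal B_b$. Then, for every continuous $\phi$ and $m\ge1$,
\[
\err_{k+m}(\phi)\le150\sqrt N\,D_m(\phi,b/2),\qquad k=\big\lceil\sqrt{\Lambda/b}\,\log(4/\sigma)\big\rceil .
\]
\end{corollary}

\begin{proof}
The hypothesis implies $\dim\mathcal B_b\le N$, so it suffices to verify \eqref{eq:cond} for $a=b/2$. Let $\chi(\lambda)=T_k(\frac{\Lambda+b-2\lambda}{\Lambda-b})$. By \eqref{eq:eta} with $b$ in place of $a$, on $[0,2b/3]$ we have $\chi=\cosh(k\eta)$ with $\eta\ge2\tanh(\eta/2)\ge\sqrt{b/\Lambda}$. Thus $\chi\ge2/\sigma$ there.

Let $x\perp\Kr_{k+1}$ be a unit vector, and let $u$ be its spectral component for $[0,2b/3]$. Then $u=\chi(\Ll)v$ for some $v\in\mathcal B_b$ with $\|v\|_2\le\sigma\|u\|_2/2$. Let $\Pp_b$ be the orthogonal projector onto $\mathcal B_b$. By hypothesis, $\Pp_b\Ee_W:\Rr^N\to\mathcal B_b$ has a right inverse of norm at most $1/\sigma$. So $v=\Pp_b\Ee_W\mathrm c$ with $\|\mathrm c\|_2\le\|u\|_2/2$. As $|\chi|\le1$ on $[b,\Lambda]$,
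\[
0=x^*\chi(\Ll)\Ee_W\mathrm c=x^*u+x^*\chi(\Ll)(\Id-\Pp_b)\Ee_W\mathrm c\ge\|u\|_2^2-\tfrac12\|u\|_2 .
\]
Hence $\|u\|_2\le1/2$ and $x^*\Ll x\ge\frac23b\cdot\frac34=b/2$.
\end{proof}

\subsection{Completely monotone kernels}
For the usual graph kernels, the deflated error can be bounded explicitly. For $c\ge0$, put
\[
\rho_c=e^{-\eta(-c)}=\frac{\sqrt{\Lambda+c}-\sqrt{a+c}}{\sqrt{\Lambda+c}+\sqrt{a+c}},\qquad\text{so that}\quad\rho_0\le e^{-2\sqrt{a/\Lambda}}.
\]

\begin{proposition}\label{prop:cm}
Let $\phi(\lambda)=\int_{[0,\infty)}e^{-t\lambda}\dd\nu(t)$ with a positive measure $\nu$, and let $c\ge0$ satisfy $\phi(-c)<\infty$. Then
\[
D_m(\phi,a)\le\max\big\{4\phi(-c)\rho_c^m,\ \phi(0)-\phi(16a\rho_c^{2m})\big\}.
\]
\end{proposition}

\begin{proof}
As a power series in $(\Lambda+a-2\lambda)/(\Lambda-a)$, the function $e^{-t\lambda}$ has nonnegative coefficients. Every monomial is a nonnegative combination of Chebyshev polynomials. Thus $\phi=\sum_j\alpha_j\tau_j$ with $\alpha_j\ge0$, by Tonelli's theorem on $[-c,a]$ and by dominated convergence on $I$.

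On $[-c,a]$, each $\tau_j$ is a positive constant times a product of positive decreasing linear factors. It is therefore nonincreasing, convex and log-concave. For $j>m$, the quotient $\tau_j/\tau_m=\cosh(j\eta)/\cosh(m\eta)$ is nonincreasing in $\lambda$ as well. Put
\[
r=\sum_{j>m}\alpha_j\tau_j,\qquad g=r/\tau_m,\qquad M=\phi(-c)/\tau_m(-c)\le2\phi(-c)\rho_c^m .
\]
On $[-c,a]$, the function $r$ is convex, $g$ and $\phi-r$ are nonincreasing, and $0\le g\le M$. Moreover, $\|r\|_I\le r(a)\le M$.

Fix $\xi\in[0,a]$. The function $r_\xi=r-g(\xi)\tau_m$ lies in $\phi+\Pi_m$, and $\|r_\xi\|_I\le2M$. This settles the case $\xi=a$. For $\xi<a$ and $\lambda\in J_\xi$ we have
\[
0\le-r_\xi(\lambda)\le r(\xi)-r(\lambda).
\]
If $\tau_m(\xi)\ge\tau_m(-c)/2$, then $h_m(\xi)\le16a\rho_c^{2m}$. Since $\phi$ is convex and nonincreasing,
\[
r(\xi)-r(\lambda)\le\phi(\xi)-\phi(\lambda)\le\phi(0)-\phi(16a\rho_c^{2m}).
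\]
Otherwise there is $\zeta\in(-c,\xi)$ with $\tau_m(\zeta)=2\tau_m(\xi)$. Log-concavity gives $\log2\le(\xi-\zeta)|\tau_m'(\xi)|/\tau_m(\xi)$. By the convexity of $r$,
\[
r(\xi)-r(\lambda)\le h_m(\xi)\frac{r(\zeta)}{\xi-\zeta}\le\frac{2M}{\log2}\,h_m(\xi)|\tau_m'(\xi)|\le2M .
\]
The last step uses \eqref{eq:deta}, which shows that
\[
h_m|\tau_m'|=\frac{m\sinh(m\eta)\tanh(\eta/2)}{\cosh^2(m\eta)}\le\frac{m\eta}{2\cosh(m\eta)}\le\frac12 .\qedhere
\]
\end{proof}

For comparison, let $\phi$ be positive and decreasing with $\phi(\lambda_0)=\phi(0)/2$ for some $\lambda_0\le\Lambda$. Markov's inequality $\|p'\|_{[0,\Lambda]}\le2m^2\|p\|_{[0,\Lambda]}/\Lambda$, applied to the best approximation, shows that
\begin{equation}\label{eq:markov}
E_m(\phi)\le\phi(0)/8\quad\Longrightarrow\quad m\ge\tfrac13\sqrt{\Lambda/\lambda_0}.
\end{equation}
In the following examples, $\lambda_W\ge a$ and $\delta\in(0,1/4]$ is a tolerance.

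\begin{example}\label{ex:heat}
For the diffusion kernel $\phi(\lambda)=e^{-t\lambda}$, $t>0$, we obtain
\[
D_m(\phi,a)\le\max\{4\rho_0^m,\ 16\,ta\,\rho_0^{2m}\}.
\]
The error is therefore at most $\delta\sqrt N$ for a degree $m=\mathcal O(\sqrt{\Lambda/a}\,\log((1+ta)/\delta))$. By \eqref{eq:markov}, if $t\Lambda\ge1$, the bound \eqref{eq:erb} cannot give this guarantee for $m<\sqrt{t\Lambda}/3$.
\end{example}

\begin{example}\label{ex:spline}
For the variational spline $\phi(\lambda)=(\epsilon+\lambda)^{-s}$ with $\epsilon,s>0$, we have
\[
D_m(\phi,a)\le\phi(0)\max\{4\rho_0^m,\ 16(sa/\epsilon)\rho_0^{2m}\}.
\]
An error of $\delta\sqrt N\phi(0)$ is reached with $m=\mathcal O(\sqrt{\Lambda/a}\,\log((1+sa/\epsilon)/\delta))$. For fixed $s$ and small $\epsilon$, the bound \eqref{eq:erb} needs at least the order $\sqrt{\Lambda/\epsilon}$. The geometric rate improves as well. Letting $c\uparrow\epsilon$ and using Bernstein's theorem on the approximation of analytic functions, we get
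\[
\limsup_{m\to\infty}D_m(\phi,a)^{1/m}\le\rho_\epsilon<\frac{\sqrt{\Lambda+\epsilon}-\sqrt\epsilon}{\sqrt{\Lambda+\epsilon}+\sqrt\epsilon}=\limsup_{m\to\infty}E_m(\phi)^{1/m}.
\]
\end{example}

\begin{example}
The fractional diffusion kernel $\phi(\lambda)=\exp(-t\lambda^\alpha)$, $t>0$, $0<\alpha<1$, is not analytic at $0$, so $E_m(\phi)$ does not decay geometrically. It is completely monotone, however, and
\[
D_m(\phi,a)\le\max\{4\rho_0^m,\ t(16a)^\alpha\rho_0^{2\alpha m}\}.
\]
\end{example}

\section{Sharpness of the error estimate}\label{sec:sharp}

We now show that $D_m(\phi,a)$ is the correct quantity for each individual function. We will use the following form of the characterization theorem for best uniform approximation \cite[Chapter 3]{Cheney1966}. Let $\omega\ge0$ be continuous on a compact set $S\subseteq[0,\Lambda]$, and let $p\in\Pi_m$ minimize $\|\omega(\phi-p)\|_S$. Then $\omega(\phi-p)$ is orthogonal to $\omega\Pi_m$ with respect to a probability measure $\beta$ on finitely many points at which $|\omega(\phi-p)|$ is maximal. Consequently,
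\begin{equation}\label{eq:dual}
\|\omega(\phi-p)\|_S=\min_{q\in\Pi_m}\|\phi-q\|_{L^2(\omega^2\beta)} .
\end{equation}
The use of such extremal measures as hard instances follows Greenbaum \cite{Greenbaum1979}.

\begin{theorem}\label{thm:lower}
Let $\phi$ be continuous on $[0,\Lambda]$, $m,N\ge1$ and $0<a\le\Lambda/2$. There are a graph with a Laplacian $\Ll$ whose spectrum lies in $[0,\Lambda]$, and a set $W$ of $N$ nodes with $\lambda_W\ge a$, such that
\[
\|\phi(\Ll)\Ee_W-\Yy_m\|_F\ge\frac1{110}\sqrt N\,D_m(\phi,a).
\]
\end{theorem}

\begin{proof}
Taking $N$ disjoint copies of an example with one sampling node preserves $\lambda_W$ and multiplies the error by $\sqrt N$. So let $N=1$, and let $\Ew\le2E_m(\phi)$ be the supremum of $\err_m(\phi)$ over all admissible pairs $(\Ll,W)$. It suffices to show that $D_m(\phi,a)\le108\,\Ew$.

\smallskip
\emph{Step 1: admissible measures.}
Let $\mu$ be a finitely supported positive measure on $[0,\Lambda]$ with mass $|\mu|$. In the basis of orthonormal polynomials, taken with alternating signs, multiplication by $\lambda$ on $L^2(\mu)$ is tridiagonal with negative off-diagonal entries. It is thus a Laplacian of a path. Let $W$ consist of the first node, which corresponds to the constant function $|\mu|^{-1/2}$. Then $\Kr_{m+1}$ corresponds to $\Pi_m\subseteq L^2(\mu)$, and $\Hh$ to the compression of the multiplication operator to $\Pi_m$. We call $\mu$ admissible if $\lambda_W\ge a$. In this case,
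\begin{equation}\label{eq:measure}
\min_{q\in\Pi_m}\|\phi-q\|_{L^2(\mu)}\le\|f-f(\Hh)1\|_{L^2(\mu)}\le|\mu|^{1/2}\Ew\qquad\text{for all }f\in\phi+\Pi_m .
\end{equation}

Measures on $I$ are admissible. For $\xi\in[0,a)$, so is
\begin{equation}\label{eq:mu}
\mu=\delta_\xi+\omega^2\beta,\qquad\omega(\lambda)^2=\frac{\lambda-a}{\lambda-\xi}\quad(\lambda\in I),
\end{equation}
whenever $\beta$ is finitely supported in $I$ with mass at most $1$. Indeed, if $\int f\dd\mu=0$, then $f(\xi)=-\int f\omega^2\dd\beta$. The Cauchy--Schwarz inequality and $(a-\xi)\omega^2\le\lambda-a$ give
\[
(a-\xi)f(\xi)^2\le\int(\lambda-a)f^2\omega^2\dd\beta ,
\]
which means that $\int(\lambda-a)f^2\dd\mu\ge0$. The measures \eqref{eq:mu} have mass at most $2$.

Let $p$ be the best approximation of $\phi$ on $I$, and $r=\phi-p$. By \eqref{eq:dual} with weight $1$ and by \eqref{eq:measure}, we have $\|r\|_I\le\Ew$.

\smallskip
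\emph{Step 2: the size of $r$ below $a$.}
Fix $\xi\in[0,a)$, and write $\eta=\eta(\xi)$ and $z_0=e^{-\eta}$. We apply \eqref{eq:dual} on $S=\{\xi\}\cup I$ with the weight from \eqref{eq:mu}, extended by $\omega(\xi)=1$. The resulting measure $\omega^2\beta$ is dominated by a measure of the form \eqref{eq:mu}. By \eqref{eq:measure}, there is therefore $q\in\Pi_m$ with $\|\omega(r-q)\|_S\le\sqrt2\,\Ew$. In particular, $\|\omega q\|_I\le(1+\sqrt2)\Ew$.

Put $\lambda(z)=a+\frac{\Lambda-a}4(2-z-1/z)$. This maps the unit circle onto $I$, and $\lambda(z_0)=\xi$. The function
\[
z\longmapsto z^mq(\lambda(z))\,\frac{\sqrt{z_0}\,(1-z)}{1-z_0z}
\]
is analytic on the closed unit disc and has modulus $|(\omega q)(\lambda(z))|$ on the circle. The maximum principle at $z_0$ and \eqref{eq:range} give
\[
|q(\xi)|\le2\cosh(\eta/2)\,e^{m\eta}\|\omega q\|_I\le4\sqrt2\,\tau_m(\xi)\|\omega q\|_I .
\]
Hence $|r(\xi)|\le(8+5\sqrt2)\tau_m(\xi)\Ew$. With $g=r/\tau_m$ on $[0,a]$ and $r_\xi=r-g(\xi)\tau_m\in\phi+\Pi_m$, we obtain for all $\xi\in[0,a]$ that
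\begin{equation}\label{eq:g}
|g(\xi)|\le15.1\,\Ew,\qquad\|r_\xi\|_I\le16.1\,\Ew,\qquad r_\xi(\xi)=0 .
\end{equation}

\smallskip
\emph{Step 3: moving the smallest Ritz value.}
Keep $\xi\in[0,a)$ fixed. We claim that
\begin{equation}\label{eq:window}
|r_\xi(\lambda)|\le18\,\Ew\qquad\text{for }\xi\le\lambda\le\xi+h_m(\xi)/6 .
\end{equation}
Consider the polynomial $u=1+2(\tau_1+\dots+\tau_m)$ and the increasing nodes
\[
x_i=a+(\Lambda-a)\sin^2\frac{(2i+1)\pi}{2(2m+1)},\qquad0\le i\le m .
\]
The formula for the Dirichlet kernel shows that
\[
u(x_i)=(-1)^i\sqrt{\frac{\Lambda-a}{x_i-a}},\qquad u(\xi)=\sqrt{\frac{\Lambda-a}{a-\xi}}\,\sinh\big((m+\tfrac12)\eta\big).
\]
The Lagrange polynomial $\ell_i$ of these nodes has sign $(-1)^i$ at $\xi$. The weights $\beta_i=\ell_i(\xi)u(x_i)/u(\xi)$ thus define a probability measure $\beta$ on the nodes. For $q\in\Pi_m$ we have $q(\xi)=u(\xi)\int(q/u)\dd\beta$, and so
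\begin{equation}\label{eq:christoffel}
(a-\xi)q(\xi)^2\le\sinh^2\big((m+\tfrac12)\eta\big)\int(\lambda-a)q^2\dd\beta .
\end{equation}
For $0<s\le1$, the measure $\mu_s=\delta_\xi+s\omega^2\beta$ is admissible and has $m+2$ atoms. The smallest eigenvalue of the associated matrix $\Hh$ is
\[
\theta(s)=\xi+\min_{q\in\Pi_m\setminus\{0\}}\frac{s\int(\lambda-a)q^2\dd\beta}{q(\xi)^2+s\int q^2\omega^2\dd\beta}.
\]
It is continuous in $s$, and the choice $q=1$ shows that $\theta(s)\to\xi$ as $s\to0$. From \eqref{eq:christoffel}, $(a-\xi)\omega^2\le\lambda-a$ and \eqref{eq:range}, we get
\[
\theta(1)-\xi\ge\frac{a-\xi}{\cosh^2((m+\frac12)\eta)}\ge e^{-\eta}h_m(\xi)\ge\frac{h_m(\xi)}6 .
\]
So every $\lambda>\xi$ in \eqref{eq:window} equals $\theta(s)$ for some $s$. For this $s$, the Jacobi matrix $\Hh$ has $m+1$ simple eigenvalues. Let $\ell\in\Pi_m$ equal $1$ at $\lambda$ and vanish at the other $m$ eigenvalues. These zeros lie to the right of $\lambda$, so $\|\ell\|_{L^2(\mu_s)}\ge\ell(\xi)\ge1$. Furthermore, $\ell(\Hh)$ is an orthogonal projector and $\ell(\Hh)r_\xi(\Hh)1=r_\xi(\lambda)\ell$. By \eqref{eq:measure} and \eqref{eq:g},
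\[
|r_\xi(\lambda)|\le\|r_\xi(\Hh)1\|_{L^2(\mu_s)}\le\|r_\xi\|_{L^2(\mu_s)}+\sqrt2\,\Ew\le18\,\Ew .
\]

\smallskip
\emph{Step 4: the whole interval $J_\xi$.}
Let $\xi\in[0,a]$ and $\lambda\in J_\xi$. Recall that $r_\xi(\lambda)=\tau_m(\lambda)(g(\lambda)-g(\xi))$. If $\tau_m(\lambda)<2$, then \eqref{eq:g} gives $|r_\xi(\lambda)|\le61\,\Ew$. Otherwise put $\xi_i=\xi+i(\lambda-\xi)/6$ for $0\le i\le6$. By Lemma \ref{lem:cheb}(ii), $\xi_{i+1}-\xi_i\le h_m(\xi_i)/6$. Thus \eqref{eq:window}, applied at $\xi_i$, yields
\[
|g(\xi_{i+1})-g(\xi_i)|\le18\,\Ew/\tau_m(\xi_{i+1})\le18\,\Ew/\tau_m(\lambda),\qquad0\le i\le5 .
\]
Summing these bounds gives $|r_\xi(\lambda)|\le108\,\Ew$. Together with \eqref{eq:g}, this proves $\|r_\xi\|_{J_\xi\cup I}\le108\,\Ew$ for every $\xi\in[0,a]$.
\end{proof}

\section{Consequences for RLS kernel predictors}\label{sec:rls}

Let $y_m$ be the predictor obtained from \eqref{eq:rls} by substituting $\Yy_m$ for $\Yy$. An asymptotic bound for $y-y_m$ is given in \cite[Theorem 5.1]{Erb2023}. For the classical method, the following version holds for every degree and replaces the quotient inside the bracket of that bound by its square root.

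\begin{theorem}\label{thm:rls}
Let $\phi$ be continuous and positive on $[0,\Lambda]$, with minimum $\phi_{\min}$ and maximum $\phi_{\max}$. Let $\gamma\ge0$ and $0<a\le\min\{\lambda_W,\Lambda/2\}$. Then, for all $m\ge1$,
\[
\|y-y_m\|_2\le C_\phi\|\mathrm y\|_2\,\|\Yy-\Yy_m\|_2\le150\sqrt N\,C_\phi\|\mathrm y\|_2\,D_m(\phi,a),
\]
where
\[
C_\phi=\frac1{\phi_{\min}+\gamma N}\bigg(1+\sqrt{\frac{\phi_{\max}}{\phi_{\min}+\gamma N}}\bigg).
\]
\end{theorem}

\begin{proof}
Put $\Aa=\Ee_W^*\Yy+\gamma N\Id$ and $\Aa_m=\Ee_W^*\Yy_m+\gamma N\Id$. As observed in the proof of \cite[Theorem 3.1]{Erb2023}, $\Ee_W^*\Yy_m=\Ff^*\phi(\Hh)\Ff$. So both matrices are symmetric with eigenvalues at least $\phi_{\min}+\gamma N$. From $\Aa^{-1}-\Aa_m^{-1}=-\Aa^{-1}\Ee_W^*(\Yy-\Yy_m)\Aa_m^{-1}$ we get
\[
y-y_m=(\Id-\Yy\Aa^{-1}\Ee_W^*)(\Yy-\Yy_m)\Aa_m^{-1}\mathrm y .
\]
Moreover, $\Yy^*\Yy=\Ee_W^*\phi(\Ll)^2\Ee_W\preceq\phi_{\max}\Aa$, and thus $\|\Yy\Aa^{-1}\|_2^2\le\phi_{\max}\|\Aa^{-1}\|_2$. This proves the first inequality. The second follows from Theorem \ref{thm:main}.
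\end{proof}

Consider spline interpolation, that is, $\gamma=0$, with fixed $s$ and $\epsilon\le a$. By Example \ref{ex:spline}, a degree $m=\mathcal O(\sqrt{\Lambda/a}\,\log(N\Lambda/(\epsilon\delta)))$ suffices for $\|y-y_m\|_2\le\delta\|\mathrm y\|_2$.

\section{Comparison with the other Krylov methods}\label{sec:costs}

We call an approximation of $\phi(\Ll)\Ee_W$ \emph{columnwise of degree $m$} if its column for the node $\mathrm w$ has the form $p_{\mathrm w}(\Ll)e_{\mathrm w}$ with $p_{\mathrm w}\in\Pi_m$. The global and sequential Lanczos methods and both Chebyshev methods of \cite{Erb2023} are of this type. So are the optimal single-vector approximations used as benchmarks in \cite{Amsel2024,ChenPersson2026,Schweitzer2025}. The next result shows that none of them satisfies the estimates of Section \ref{sec:error}.

\begin{proposition}\label{prop:torus}
Let $\Ll$ be the standard Laplacian of the torus $(\mathbb Z/\ell\mathbb Z)^2$, $\ell\ge3$. Let $d\ge2$ divide $\ell$, and let $W$ consist of the nodes whose coordinates are multiples of $d$. Let $\Yy=e^{-t\Ll}\Ee_W$ with $1\le t\le\ell^2$, and $0<\delta\le1/2$. There are absolute constants $C,c>0$ with the following properties.
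\begin{enumerate}
\item[(i)] If $m\ge Cd\log(dt/\delta)$, then $\|\Yy-\Yy_m\|_F\le\delta\|\Yy\|_F$.
\item[(ii)] If $\tilde\Yy$ is columnwise of degree $m\ge1$ and $\|\Yy-\tilde\Yy\|_F\le\frac12\|\Yy\|_F$, then $m\ge c\sqrt t$.
\end{enumerate}
\end{proposition}

\begin{proof}
We take $\Lambda=8$. The character with frequencies $-\ell/2<j_1,j_2\le\ell/2$ has the eigenvalue $4\sin^2(\pi j_1/\ell)+4\sin^2(\pi j_2/\ell)$. All diagonal entries of $e^{-t\Ll}$ equal
\[
\kappa(t)=\Big(\frac1\ell\sum_{-\ell/2<j\le\ell/2}e^{-4t\sin^2(\pi j/\ell)}\Big)^2 .
\]
From $2|j|/\ell\le|\sin(\pi j/\ell)|\le\pi|j|/\ell$ we obtain
\[
\frac{e^{-\pi^2}}{2\sqrt t}\le\kappa(t)^{1/2}\le\frac1\ell+\frac{\sqrt\pi}{4\sqrt t},\qquad t\ge1 .
\]
Here the lower bound uses the terms with $0\le j\le\ell/(2\sqrt t)$, and the upper bound is a comparison with the Gaussian integral. For $1\le t\le\ell^2$, both $\kappa(t)$ and $\kappa(2t)$ therefore lie between absolute multiples of $1/t$. Also, $\|\Yy\|_F^2=N\kappa(2t)$.

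(i) Let $b=4/d^2$. A character with eigenvalue below $b$ has $|j_1|,|j_2|<\ell/(2d)$. These frequency pairs are distinct modulo $\ell/d$, so the characters remain orthogonal on $W$. Thus $\|\Ee_W^*x\|_2=\|x\|_2/d$ on $\mathcal B_b$. Corollary \ref{cor:norming} applies with $k=\lceil\sqrt2\,d\log(4d)\rceil$, and $\rho_0\le e^{-1/d}$ for $a=b/2$. By the bound for $D_m$ in Example \ref{ex:heat}, the relative error for a degree $m>k$ is $\mathcal O(t^{3/2}e^{-(m-k)/d})$.

(ii) Each column of $\tilde\Yy$ is supported on at most $(2m+1)^2$ nodes. The entries of the positive definite matrix $e^{-t\Ll}$ are bounded in modulus by $\kappa(t)$. Hence
\[
\|\Yy-\tilde\Yy\|_F^2\ge N\big(\kappa(2t)-(2m+1)^2\kappa(t)^2\big).
\]
The assumption forces $(2m+1)^2\ge\frac34\kappa(2t)/\kappa(t)^2$, which is at least an absolute multiple of $t$.
\end{proof}

Take, for instance, $\ell=d^2$, $t=d^3$ and a fixed tolerance. The classical method needs $\mathcal O(d\log d)$ matrix-vector products per sampling node, whereas a columnwise method needs degree at least $cd^{3/2}$. This is not an effect of finite termination, since the block Krylov space has dimension $\mathcal O(Nd\log d)$ and $n=Nd^2$. The comparison counts only products with $\Ll$. The classical method still has the higher orthogonalization and storage costs described in \cite[Section 7]{Erb2023}.

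\section{Conclusion}

For sampling sets with Dirichlet eigenvalue at least $a\le\Lambda/2$, the worst-case Frobenius error of the classical block Lanczos method lies between $\frac1{110}\sqrt ND_m(\phi,a)$ and $150\sqrt ND_m(\phi,a)$, for every continuous function $\phi$. For the common graph kernels, the number of iterations is thus controlled by the sampling set and depends at most logarithmically on the width of the kernel. Columnwise methods cannot profit from the sampling set in this way. The best constants, a corresponding characterization in the spectral norm and the effect of rounding errors are not addressed here.

\end{document}
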